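\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\vol}{\operatorname{vol}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Short Proof of the Clustering Guarantee\\ for $p$-Norm Flow Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $p$-norm flow diffusion of Fountoulakis, Wang and Yang finds a cluster near a seed set by solving a convex program and sweeping over the solution. Their main theorem says that if the seeds overlap a cluster $C$ with parameters $\alpha$ and $\beta$, then the sweep cut has conductance $O(\phi(C)^{1/q}/(\alpha\beta))$, where $1/p+1/q=1$. Its proof relies on strong duality, on a structural analysis showing that the optimum has small support, and on a perturbation of the edge lengths.

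We give a proof that needs none of these. It rests on one elementary inequality that holds whether or not the vector is optimal or sparse. The inequality comes from charging only those level sets that hold more source mass than they can absorb. The proof covers every $p\in(1,\infty)$, improves the factor $1/\beta$ to $1/\beta^{1/p}$, and also applies to approximate solutions.
\end{abstract}

\section{Introduction}

In local graph clustering one is handed a few seed nodes in a large graph and asked for a nearby set with few outgoing edges. A common strategy is to place mass on the seeds, let it spread, and look for the bottleneck that holds it back. Fountoulakis, Wang and Yang~\cite{FWY20} cast this strategy as a pair of convex programs. The primal spreads the mass by a flow of least $p$-norm, and the dual assigns heights to the nodes. Their main result~\cite[Theorem~2]{FWY20} is that, when the seeds overlap well with a cluster $C$, some level set of the optimal heights has conductance $O(\phi(C)^{1/q})$. This is a Cheeger-type bound at $p=2$, and it approaches a constant factor approximation as $p$ grows.

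Much of the original argument goes into understanding the optimal solutions, in order to limit the number of edges that the heights stretch. In this paper we observe that this number need not be limited. The dual objective is the integral, over all level sets, of source mass minus volume. A level set contributes positively only if its source mass exceeds its volume, and such a set is small by definition. For an upper bound on the objective, all other level sets can be thrown away.

\subsection{Our Main Contributions}

We prove the theorem of~\cite{FWY20} for the same program and the same rounding procedure, in the sharper form
\[
\phi(\tilde C)\le \frac{2}{\alpha}\Big(\frac{2}{\beta}\Big)^{1/p}\phi(C)^{1/q}.
\]
The whole proof is in Section~\ref{sec:guarantee}, and the only outside fact it uses is H\"older's inequality. It keeps the integration over level sets from~\cite[Claim~1]{FWY20} and dispenses with the three lemmas that precede it.
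\begin{itemize}
\item The support bound~\cite[Lemma~1]{FWY20} is proved by decomposing an optimal flow into paths, truncating them, and invoking complementary slackness. We neither prove nor use any statement about the support.
\item The lower bound on the optimal value~\cite[Lemma~3]{FWY20} goes through strong duality and a convexity estimate for the flow leaving $C$. We evaluate the objective at a multiple of the indicator vector of $C$. This comparison is our only use of optimality.
\item The perturbed edge lengths and their error estimate~\cite[Lemma~4]{FWY20} disappear. One application of H\"older's inequality to the true lengths suffices.
\end{itemize}
The shorter argument also gives a little more. The calculation in~\cite{FWY20} divides the cut-size by the volume of the level set, which yields the conductance when the level set is the smaller side. Ours bounds the conductance whichever side is smaller. It also extends to approximate solutions with arbitrary support (Section~\ref{sec:approx}).

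\subsection{Previous Work}

Conductance guarantees for local clustering were first obtained from random walks and PageRank~\cite{ST13,ACL06}. For flow diffusion, the later treatments that we know either quote the theorem of~\cite{FWY20}, as Chen, Peng and Wang do~\cite{CPW21}, or adapt its proof. Fountoulakis, Li and Yang~\cite{FLY21} carry the argument to hypergraphs, keeping the support bound and the perturbed lengths. The closest work to ours is that of Chaitanya, Dalleiger and Ruiz~\cite{CDR26}, who treat approximate solutions on hypergraphs for $p=2$. They also use perturbed lengths. Their support-based bound carries the factor $1+\sqrt{\vol(\supp(x))/\vol(C)}$, whose square root is the counterpart of our H\"older step, so the support must still be controlled separately. They bound the conductance under the added condition that the level set is the smaller side.

The individual tools we use are known. The ratio of cut-size to ``source mass minus volume'' is, up to scaling, the kind of quotient minimized in the flow-based cut improvement of Andersen and Lang~\cite{AL08}. The fact that a positive denominator forces a small volume underlies the strongly local variants of Orecchia and Zhu~\cite{OZ14} and of Veldt, Gleich and Mahoney~\cite{VGM16}. Indicator test vectors, integration over level sets and H\"older's inequality are the standard ingredients of Cheeger inequalities for the graph $p$-Laplacian~\cite{Amg03,BH09}. Our contribution is to apply the volume observation inside the integral, where it makes the study of optimal flows and supports unnecessary.

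\section{Preliminaries and Notations}

Let $G=(V,E)$ be a finite, connected, undirected and unweighted graph with at least two nodes. For $A\subseteq V$, let $\vol(A)=\sum_{v\in A}\deg(v)$, let $\partial A$ be the set of edges with exactly one endpoint in $A$, and let $\one_A$ be the indicator vector of $A$. For $g\in\mathbb{R}^V$ we write $g(A)=\sum_{v\in A}g(v)$. A \emph{cut} is a set $A$ other than $\emptyset$ and $V$. Its \emph{conductance} is
\[
\phi(A)=\frac{|\partial A|}{\min\{\vol(A),\vol(V\setminus A)\}}\in(0,1].
\]

Let $B$ be the signed edge-node incidence matrix, so that $|(Bx)(e)|=|x(u)-x(v)|$ for $e=\{u,v\}$. The \emph{level sets} of a vector $x\ge0$ are the nested sets $S_h=\{v: x(v)\ge h\}$ for $h>0$. Throughout, $p,q\in(1,\infty)$ satisfy $1/p+1/q=1$.

\section{Diffusion as Optimization}

We recall the model of~\cite{FWY20}. Node $v$ starts with source mass $\Delta(v)\ge0$ and can absorb $\deg(v)$ units. The total mass is $|\Delta|=\Delta(V)$. Put
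\[
w(v)=\Delta(v)-\deg(v),\qquad\text{so that}\qquad w(A)=\Delta(A)-\vol(A).
\]
We call a set $A$ \emph{overloaded} if $w(A)>0$.

The primal problem minimizes $\|f\|_p$ over flows $f$ with $B^Tf+w\le0$. Clusters are computed from its dual,
\begin{equation}\label{eq:dual}
\text{maximize } \ w^Tx\qquad\text{subject to}\quad \|Bx\|_q\le1,\quad x\ge0.
\end{equation}
We work with~\eqref{eq:dual} alone and never use its relation to the primal.

\section{Local Graph Clustering}

\subsection{Diffusion Setup}

For a seed set $S\subseteq V$ and a density $\delta$, the source mass is $\Delta(v)=\delta\deg(v)$ on $S$ and $\Delta(v)=0$ elsewhere. The density is chosen in terms of the overlap parameter $\alpha\in(0,1]$ of Theorem~\ref{thm:main}.

\begin{assumption}\label{assum:source}
$\delta=2/\alpha$ and $|\Delta|\le\vol(V)$.
\end{assumption}

Both conditions are part of~\cite[Assumption~1]{FWY20}. That assumption also lists the bound $|\Delta|\le2\vol(C)/\beta$, which we do not need.

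The \emph{sweep cut procedure} takes a vector $x\ge0$ and lists the nodes of positive height from highest to lowest, breaking ties arbitrarily. Of the prefixes of this list that are cuts, it returns one of least conductance. In particular it examines every level set that is a cut.

\subsection{Local Clustering Guarantee}\label{sec:guarantee}

\begin{theorem}\label{thm:main}
Let $S$ be a seed set and $C$ a nonempty set of nodes such that, for some $\alpha,\beta\in(0,1]$,
\begin{enumerate}
\item $\vol(S\cap C)\ge\alpha\vol(C)$,
\item $\vol(S\cap C)\ge\beta\vol(S)$.
\end{enumerate}
Under Assumption~\ref{assum:source}, the sweep cut procedure on any optimal solution $x^*$ of~\eqref{eq:dual} returns a cut $\tilde C$ with
\[
\phi(\tilde C)\ \le\ \frac{2}{\alpha}\Big(\frac{2}{\beta}\Big)^{1/p}\phi(C)^{1/q}\ \le\ \frac{4\,\phi(C)^{1/q}}{\alpha\beta}.
\]
\end{theorem}

We first show that every vector with a large objective value has a good sweep cut.

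\begin{lemma}\label{lem:round}
Under Assumption~\ref{assum:source}, the sweep cut procedure on any $x\ge0$ with $w^Tx>0$ returns a cut $\tilde C$ with
\[
w^Tx\ \le\ \frac{\delta\,|\Delta|^{1/p}}{\phi(\tilde C)}\,\|Bx\|_q .
\]
\end{lemma}

\begin{proof}
Let $A$ be an overloaded set. It is a cut, because $w(\emptyset)=0$ and $w(V)\le0$. Moreover $w(A)\le\delta\vol(A)$ and $w(A)\le|\Delta|-\vol(A)\le\vol(V\setminus A)$. Since $\delta\ge1$, these two bounds give
\begin{equation}\label{eq:set}
w(A)\le\delta\,|\partial A|/\phi(A).
\end{equation}

A node $v$ lies in $S_h$ exactly when $0<h\le x(v)$, so $w^Tx=\int_0^\infty w(S_h)\,dh$. Hence some level set is overloaded, and in particular $\tilde C$ is defined. Let $U$ be the largest overloaded level set, and let $E_U$ be the set of edges with at least one endpoint in $U$. Then
\begin{equation}\label{eq:few}
|E_U|\le\vol(U)<\Delta(U)\le|\Delta|.
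\end{equation}
For every $h>0$ we have
\begin{equation}\label{eq:level}
w(S_h)\le\frac{\delta}{\phi(\tilde C)}\,|\partial S_h\cap E_U|.
\end{equation}
Indeed, if $S_h$ is not overloaded, the left side is at most $0$. If it is, then $S_h\subseteq U$, so $\partial S_h\subseteq E_U$, and~\eqref{eq:level} follows from~\eqref{eq:set} and $\phi(S_h)\ge\phi(\tilde C)$.

An edge $e$ lies in $\partial S_h$ for $h$ in an interval of length $|(Bx)(e)|$. Integrating~\eqref{eq:level} over $h$ and applying H\"older's inequality therefore gives
\[
w^Tx\ \le\ \frac{\delta}{\phi(\tilde C)}\sum_{e\in E_U}|(Bx)(e)|\ \le\ \frac{\delta}{\phi(\tilde C)}\,|E_U|^{1/p}\,\|Bx\|_q ,
\]
and~\eqref{eq:few} finishes the proof.
\end{proof}

It remains to compare $x^*$ with the cluster $C$ itself.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\Delta(C)=\delta\vol(S\cap C)$, the two overlap conditions read
\[
\Delta(C)\ge2\vol(C)\qquad\text{and}\qquad\Delta(C)\ge\beta|\Delta|.
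\]
The first gives $\vol(C)\le\vol(V)/2$, so $C$ is a cut with $\phi(C)=|\partial C|/\vol(C)$. It also gives $w(C)\ge\Delta(C)/2$. Thus $w(C)$ is at least $\vol(C)$ and at least $\beta|\Delta|/2$. The vector $y=\one_C/|\partial C|^{1/q}$ has $\|By\|_q=1$ and is feasible for~\eqref{eq:dual}, so
\begin{equation}\label{eq:test}
w^Tx^*\ \ge\ w^Ty\ =\ \frac{w(C)^{1/p}\,w(C)^{1/q}}{|\partial C|^{1/q}}\ \ge\ \frac{(\beta|\Delta|/2)^{1/p}}{\phi(C)^{1/q}}\ >\ 0 .
\end{equation}
As $\|Bx^*\|_q\le1$, Lemma~\ref{lem:round} now yields
\[
\phi(\tilde C)\ \le\ \frac{\delta\,|\Delta|^{1/p}}{w^Tx^*}\ \le\ \frac{2}{\alpha}\Big(\frac{2}{\beta}\Big)^{1/p}\phi(C)^{1/q}.\qedhere
\]
\end{proof}

The proof compares $\tilde C$ only with overloaded level sets. The bound therefore remains true if the sweep is restricted to these sets, all of which have volume less than $|\Delta|$.

\section{Approximate Solutions}\label{sec:approx}

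This section is not needed for Theorem~\ref{thm:main}. The algorithm of~\cite{FWY20} does not compute $x^*$ exactly. It approximately minimizes
\[
F(x)=\tfrac1q\|Bx\|_q^q-w^Tx
\]
over $x\ge0$. Because Lemma~\ref{lem:round} does not ask for optimality, it covers such vectors too, and a coarse accuracy is enough.

\begin{corollary}\label{cor:approx}
In the setting of Theorem~\ref{thm:main}, let $x\ge0$ satisfy $F(x)\le\inf_{z\ge0}F(z)+\beta|\Delta|/(4p)$. Then the sweep cut procedure on $x$ returns a cut $\tilde C$ with
\[
\phi(\tilde C)\le\frac{2}{\alpha}\Big(\frac{4}{\beta}\Big)^{1/p}\phi(C)^{1/q}.
\]
\end{corollary}

\begin{proof}
Let $R=(\beta|\Delta|/2)^{1/p}\phi(C)^{-1/q}$ and let $y$ be as in~\eqref{eq:test}, so that $w^Ty\ge R$. Since $(p-1)q=p$, we have $F(R^{p-1}y)\le R^p/q-R^p=-R^p/p$. Since $\phi(C)\le1$, the permitted error is at most $R^p/(2p)$. Hence $-F(x)\ge R^p/(2p)$, and in particular $w^Tx>0$. With $K=\delta|\Delta|^{1/p}/\phi(\tilde C)$, Lemma~\ref{lem:round} and Young's inequality give
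\[
\frac{R^p}{2p}\ \le\ -F(x)\ \le\ K\|Bx\|_q-\tfrac1q\|Bx\|_q^q\ \le\ \frac{K^p}{p}.
\]
So $K\ge2^{-1/p}R$, which is the stated bound.
\end{proof}

\section{Conclusion}

The clustering guarantee for $p$-norm flow diffusion follows from two facts: the target cluster supplies a feasible vector of large value, and the overloaded level sets of any vector touch fewer than $|\Delta|$ edges in total. Sparsity of the optimum remains important for computing it in strongly local time, but the conductance bound does not depend on it.

\end{document}
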